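# Size-Independent Maximum-Norm Convergence of Componentwise Derivative-Free Methods for Sparse Monotone Equations: The Critical Growth Dimension Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Lipschitz monotone equations are considered, with the initial error and the residual both measured in the maximum norm, and with a sparsity graph whose balls of radius $r$ contain $O(r^d)$ unknowns. For $d\le 3$, an extragradient projection method with a bounded componentwise penalty is proven to reach any tolerance in a number of function evaluations that does not depend on the number of unknowns. Interval constraints are allowed if the residual includes their normal cone. For $d>3$, no method that updates all unknowns by a common rule, from their own residual histories and from global scalars, has such a guarantee. For methods that only form linear combinations of residuals, such as conjugate gradient projection methods on unconstrained problems, the guarantee is already impossible for $d>2$.

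## 1. Introduction

Let $\Omega=\Omega_1\times\cdots\times\Omega_n$ be a product of nonempty closed intervals, possibly unbounded. We study the equations

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

for a mapping $F:\Omega\to R^n$ such that

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\Omega. \tag{2}$$

With $N_\Omega$ denoting the normal cone, every solution of (1) solves the monotone inclusion

$$0\in F(x)+N_\Omega(x). \tag{3}$$

We measure accuracy by

$$\operatorname{res}(x)=\min\{\|F(x)+v\|_\infty \mid v\in N_\Omega(x)\}. \tag{4}$$

For $\Omega=R^n$, the two problems coincide and $\operatorname{res}(x)=\|F(x)\|_\infty$.

The hyperplane projection method of Solodov and Svaiter [1] was extended to convex constraints by Wang et al. [2] and combined with conjugate gradient directions by Xiao and Zhu [3]. Liu et al. [4] then treated two general families of sufficient descent directions, and new variants continue to appear [5]. These methods are recommended for large problems, largely on numerical evidence. The three large test problems in [4] have diagonal or tridiagonal structure. They are started from vectors with bounded entries and stopped when $\|F(x)\|_\infty\le10^{-5}$. In most runs the iteration count hardly changes as $n$ grows from 5000 to 30000.

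The Euclidean theory does not guarantee this behavior. The best known methods for Lipschitz monotone problems are anchored ones [6–8]. After $k$ evaluations they give a Euclidean residual of order $\|x^0-x^*\|_2/k$, and this order is optimal [9]. If each component of $x^0-x^*$ is of order one, the resulting bound for a tolerance $\varepsilon$ is $O(\sqrt n/\varepsilon)$ evaluations.

Size-independent estimates are familiar for well-conditioned problems, where the influence of one unknown on another decays exponentially with their distance [10–12]. Monotonicity alone gives no such decay. For linear problems, Sherman [13] obtained maximum-norm bounds that are logarithmic in $n$, but his method needs products with the transposed matrix. We ask when monotonicity and sparsity suffice for a method based on values of $F$ to have a complexity independent of $n$.

To describe sparsity, let $\Gamma$ be an undirected graph on $\{1,\dots,n\}$, and let $B(i,r)$ be the set of vertices within graph distance $r$ of $i$. Suppose that

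$$|F_i(x)-F_i(y)|\le L\sum_{j\in B(i,1)}|x_j-y_j|,\qquad \forall x,y\in\Omega,\ \forall i, \tag{5}$$

$$|B(i,r)|\le Cr^d,\qquad \forall r\ge1,\ \forall i, \tag{6}$$

and that a starting point $x^0\in\Omega$ and some solution $x^*$ of (3) satisfy

$$\|x^0-x^*\|_\infty\le R. \tag{7}$$

We call the real number $d\ge1$ the growth dimension. Banded problems have $d=1$, and fixed stencils on planar and spatial grids have $d=2$ and $d=3$.

We consider two classes of methods, defined precisely in Section 2. *Span methods* form linear combinations of the observed values of $F$. *Componentwise methods* may also apply arbitrary nonlinear operations to each component. Table 1 gives our results.

**Table 1:** Evaluations needed to guarantee $\operatorname{res}(x)\le\varepsilon LR$ for every $n$, under (2) and (5)–(7), for small $\varepsilon$. Constants depend only on $C$ and $d$ and are omitted outside exponents. The lower bounds assume $C\ge2\cdot3^d$.

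| Growth dimension | Span methods ($\Omega=R^n$) | Componentwise methods |
|---|---|---|
| $1\le d<2$ | $\varepsilon^{-2/(2-d)}$, up to a factor $\ln(1/\varepsilon)$ | between $\varepsilon^{-2/(3-d)}$ and $\varepsilon^{-4/(3-d)}\ln(1/\varepsilon)$ |
| $d=2$ | at least $\exp(c/\varepsilon)$ | between $\varepsilon^{-2}$ and $\varepsilon^{-4}\ln(1/\varepsilon)$ |
| $2<d<3$ | no bound exists | between $\varepsilon^{-2/(3-d)}$ and $\varepsilon^{-4/(3-d)}\ln(1/\varepsilon)$ |
| $d=3$ | no bound exists | between $\exp(c/\varepsilon)$ and $\exp(c'\varepsilon^{-16})$ |
| $d>3$ | no bound exists | no bound exists |

Thus componentwise methods admit a size-independent guarantee exactly when $d\le3$. The upper bounds are attained by one algorithm, which stores a fixed number of vectors and uses $L,R,C,d$ but not the graph. No strong monotonicity, error bound, or differentiability is assumed.

For $2<d\le3$, this algorithm has a guarantee that no choice of conjugate gradient parameter or line search can give to the methods of [4]. We also show that, on $\Omega=R^n_+$, no componentwise method has a size-independent guarantee for $\|F(x)\|_\infty$ in place of (4), even for bidiagonal problems.

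The lower bounds are proved on trees satisfying (6), and we do not claim them for a prescribed grid. They do not cover methods that use the graph or transposed Jacobians.

Section 2 defines the two classes and states the algorithm. Section 3 proves the upper bounds. Section 4 constructs the test problems that give the lower bounds, and Section 5 lists what remains open.

## 2. Motivation and Algorithm

Subscripts denote components and superscripts denote iterations. List all points at which a method evaluates $F$, including trial points of line searches, as $y^0=x^0,y^1,y^2,\dots$. The point returned by the method counts as the last member of this list. A *span method* satisfies

$$y^{k+1}\in x^0+\operatorname{span}\{F(y^0),\dots,F(y^k)\}. \tag{8}$$

A *componentwise method* satisfies

$$y_i^{k+1}=\psi_k\big(\Omega_i,\,x_i^0,\,F_i(y^0),\dots,F_i(y^k)\big),\qquad i=1,\dots,n. \tag{9}$$

The function $\psi_k$ is the same for all $i$. It is otherwise arbitrary and may depend on the whole problem, as may the coefficients in (8). In particular, norms, inner products, and exact line searches are free.

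Every span method is componentwise. The methods of [2–4] are componentwise on products of intervals, and they are span methods when $\Omega=R^n$. Class (9) also contains diagonally scaled methods such as [14].

Replacing $F$ by $x\mapsto F(x^0+Rx)/(LR)$ and transforming $\Omega$ accordingly, we assume from now on that

$$L=R=1,\qquad x^0=0\in\Omega.$$

The projection $P_\Omega$ acts on each component separately, so

$$\big(x_i-P_\Omega(x)_i\big)\big(y_i-P_\Omega(x)_i\big)\le0,\qquad \forall x\in R^n,\ y\in\Omega,\ \forall i. \tag{10}$$

The following explanation of the algorithm is informal and is not used in the proofs. Adding $\delta x$ to $F$ limits the range of influence to about $1/\delta$, but it also adds $\delta x$ to the residual. The error contained in a ball of radius $1/\delta$ can accumulate in one component, which then has size $\delta^{-d/2}$. So this regularization succeeds only for $d<2$.

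We therefore add a second term that vanishes on the cube $[-1,1]^n$ and is bounded by a small number $\eta$. Errors of unit size carry a squared-norm flux of at most about $\rho^{d-1}$ into a ball of radius $\rho$. If this flux is collected in a single chain of unknowns, the error on the chain has size $\rho^{(d-1)/2}$. The bounded term can remove an amount $\eta\rho$ along a chain of length $\rho$. The two exponents agree at $d=3$. An analogous balance determines which measures can be irrigated in branched transport [15, 16], although we use no result from that theory.

For $\eta\in[0,1]$ and $\delta\in(0,1]$, define

$$G_i(x)=F_i(x)+\delta x_i+\eta\varphi(x_i),\qquad \varphi(t)=\operatorname{sign}(t)\min\{1,(|t|-1)_+\}, \tag{11}$$

where $t_+=\max\{t,0\}$. The function $\varphi$ is nondecreasing, 1-Lipschitz, and bounded by one. We apply Korpelevich's extragradient iteration [17] to $G$.

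**Algorithm 1.**

*Step 0.* Choose $\varepsilon>0$, $\eta\in[0,1]$, and $\delta\in(0,1]$. Set $\gamma=1/(8C)$, $x^0=0$, and $k:=0$.

*Step 1.* If $\operatorname{res}(x^k)\le\varepsilon$, stop.

*Step 2.* Compute

$$z^k=P_\Omega\big(x^k-\gamma G(x^k)\big). \tag{12}$$

*Step 3.* Compute

$$x^{k+1}=P_\Omega\big(x^k-\gamma G(z^k)\big). \tag{13}$$

Set $k:=k+1$ and return to Step 1.

Each iteration evaluates $F$ twice, at points of $\Omega$. The algorithm is componentwise, and it is a span method if $\eta=0$ and $\Omega=R^n$.

## 3. Convergence Analysis

Throughout this section, the following assumptions are in force.

**Assumption 2.** The set $\Omega$ is a product of closed intervals containing $0$, and $F$ satisfies (2).

**Assumption 3.** Conditions (5) and (6) hold with $L=1$.

**Assumption 4.** Problem (3) has a solution $x^*$ with $\|x^*\|_\infty\le1$.

The letter $c$ denotes positive constants that depend only on $C$ and $d$ and may change from line to line. By (6), $C\ge1$ and every vertex has degree less than $C$. Sums over $ij$ run over the unordered edges of $\Gamma$.

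Since $G$ is continuous and strongly monotone, there is a unique $\bar x\in\Omega$ with $0\in G(\bar x)+N_\Omega(\bar x)$ [18, Theorem 2.3.3]. As $\Omega$ is a product,

$$G_i(\bar x)(y_i-\bar x_i)\ge0,\qquad F_i(x^*)(y_i-x_i^*)\ge0,\qquad \forall y\in\Omega,\ \forall i. \tag{14}$$

The first lemma localizes monotonicity.

**Lemma 5.** *Let $x,y\in\Omega$ and $u=x-y$. For all weights $w_i\ge0$,*

$$\sum_i w_i\big(F_i(x)-F_i(y)\big)u_i\ge-\sum_{ij}|w_i-w_j|\,|u_i|\,|u_j|. \tag{15}$$

*Proof.* For a vertex set $S$, let $y^S\in\Omega$ agree with $x$ on $S$ and with $y$ elsewhere. By (2),

$$\sum_{i\in S}\big(F_i(y^S)-F_i(y)\big)u_i\ge0.$$

For $i\in S$, condition (5) bounds $|F_i(x)-F_i(y^S)|$ by the sum of $|u_j|$ over the neighbors $j\notin S$ of $i$. This proves (15) when $w$ is the indicator of $S$. Now take $S=\{i\mid w_i>\tau\}$ and integrate over $\tau>0$. The edge $ij$ has exactly one end in $S$ for a set of $\tau$ of measure $|w_i-w_j|$. □

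We will use exponential weights in the manner of [10]. Fix a vertex $o$ and $\kappa\in(0,1/2]$, and put $w_i=e^{-\kappa\operatorname{dist}(o,i)}$, with $w_i=0$ outside the connected component of $o$. On every edge, $|w_i-w_j|\le2\kappa\min\{w_i,w_j\}$. Hence

$$\sum_{ij}|w_i-w_j|\,|u_i|\,|u_j|\le C\kappa\sum_iw_iu_i^2,\qquad \sum_iw_i=\int_0^\infty\kappa e^{-\kappa\tau}|B(o,\tau)|\,d\tau\le c\kappa^{-d}. \tag{16}$$

The next lemma reduces the analysis to a bound on $\|\bar x\|_\infty$. Its proof is the usual extragradient estimate [17, 19], carried out in every weighted norm.

**Lemma 6.** *There is $c_0$, depending only on $C$ and $d$, such that the iterates (12)–(13) satisfy*

$$\operatorname{res}(x^k)\le\eta+2\delta\|\bar x\|_\infty,\qquad \forall k\ge c_0\delta^{-1}\ln(2/\delta). \tag{17}$$

*Proof.* Fix $o$, take the exponential weights with $\kappa=\delta/(4C)$, and write $\langle u,v\rangle_w=\sum_iw_iu_iv_i$. By (15) and (16),

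$$\langle G(x)-G(y),x-y\rangle_w\ge\tfrac{\delta}{2}\|x-y\|_w^2 .$$

Neighboring weights differ by a factor less than two. So (5) and the Cauchy–Schwarz inequality give

$$\|G(x)-G(y)\|_w\le(\sqrt2C+2)\|x-y\|_w\le4C\|x-y\|_w .$$

Apply (10) to (13) with $y=\bar x$, and to (12) with $y=x^{k+1}$. Multiplying by $w_i$ and adding gives

$$\begin{aligned}\|x^{k+1}-\bar x\|_w^2\le{}&\|x^k-\bar x\|_w^2-\|x^k-z^k\|_w^2-\|z^k-x^{k+1}\|_w^2\\&+2\gamma\langle G(z^k)-G(x^k),z^k-x^{k+1}\rangle_w-2\gamma\langle G(z^k),z^k-\bar x\rangle_w .\end{aligned}$$

Since $4C\gamma=1/2$, the fourth term on the right is at most $\frac14\|x^k-z^k\|_w^2+\|z^k-x^{k+1}\|_w^2$. By (14), the last term is at most $-\gamma\delta\|z^k-\bar x\|_w^2$. Therefore

$$\|x^{k+1}-\bar x\|_w^2\le\|x^k-\bar x\|_w^2-\tfrac34\|x^k-z^k\|_w^2-\gamma\delta\|z^k-\bar x\|_w^2\le\Big(1-\frac{\gamma\delta}2\Big)\|x^k-\bar x\|_w^2 .$$

We have $w_o=1$ and $\|x^0-\bar x\|_w^2\le c\delta^{-d}\|\bar x\|_\infty^2$. As $o$ is arbitrary,

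$$\|x^k-\bar x\|_\infty\le E_k:=c\,\delta^{-d/2}e^{-\gamma\delta k/4}\|\bar x\|_\infty . \tag{18}$$

The mapping $G$ is $3C$-Lipschitz in the maximum norm, and $\bar x=P_\Omega(\bar x-\gamma G(\bar x))$. Thus $\|z^k-\bar x\|_\infty\le2E_k$. By (13), the vector $v=(x^k-x^{k+1})/\gamma-G(z^k)$ belongs to $N_\Omega(x^{k+1})$, and

$$F_i(x^{k+1})+v_i=\frac{x_i^k-x_i^{k+1}}\gamma+G_i(x^{k+1})-G_i(z^k)-\delta x_i^{k+1}-\eta\varphi(x_i^{k+1}).$$

It follows that $\operatorname{res}(x^{k+1})\le\eta+\delta\|\bar x\|_\infty+cE_k$. Together with (18), this proves (17). □

It remains to bound $\bar x$ independently of both $n$ and $\delta$. Put

$$a_i=|\bar x_i-x_i^*|,\qquad h_i=\begin{cases}a_i,&a_i>3,\\0,&a_i\le3,\end{cases}\qquad m(S)=\sum_{i\in S}h_i .$$

Note that $|\bar x_i|\le4+h_i$.

**Lemma 7.** *For all weights $w_i\ge0$,*

$$\sum_iw_i\Big(\eta h_i+\frac\delta2a_i^2\Big)\le\frac\delta2\sum_iw_i+\sum_{ij}|w_i-w_j|\,a_ia_j . \tag{19}$$

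*Furthermore, for every vertex $o$ and every $s\ge1/\delta$,*

$$\eta\,m(B(o,s))+\delta a_o^2\le c\,\delta s^d. \tag{20}$$

*Proof.* Let $u=\bar x-x^*$. From (14),

$$\big(F_i(\bar x)-F_i(x^*)\big)u_i+\delta\bar x_iu_i+\eta\varphi(\bar x_i)u_i\le0 .$$

Since $|x_i^*|\le1$, we have $\bar x_iu_i\ge a_i^2-a_i\ge(a_i^2-1)/2$. If $\varphi(\bar x_i)\ne0$, then $|\bar x_i|>1$, so $u_i$ has the sign of $\bar x_i$. If $a_i>3$, then $|\varphi(\bar x_i)|=1$. Thus $\varphi(\bar x_i)u_i\ge h_i$ in all cases. Multiplying by $w_i$, summing, and using Lemma 5 gives (19).

Now take the exponential weights with $\kappa=1/(4Cs)$. By (16), the edge sum in (19) is at most $\frac\delta4\sum_iw_ia_i^2$, and $\sum_iw_i\le cs^d$. Since $w_i\ge1/2$ on $B(o,s)$, inequality (20) follows. □

The next two lemmas carry (20) from the scale $1/\delta$ down to a scale that depends only on $\eta$, $C$, and $d$.

**Lemma 8.** *If $1\le d<3$ and $0<\eta\le1$, then, for every $\delta\in(0,1]$,*

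$$\|\bar x\|_\infty\le c\,\eta^{-(d+1)/(3-d)}. \tag{21}$$

*Proof.* Fix $o$ and abbreviate $m(B(o,\rho))$ to $m(\rho)$. Let $\rho\le1/\delta$ be a positive integer. For each integer $s\in[\rho,2\rho)$, let $Y_s$ be the set of vertices at distance $s$ or $s+1$ from $o$. These sets lie in $B(o,2\rho)$, and each vertex belongs to at most two of them. So each of the inequalities

$$|Y_s|\le6|B(o,2\rho)|/\rho,\qquad m(Y_s)\le6m(2\rho)/\rho$$

fails for at most $\rho/3$ values of $s$. Choose $s$ for which both hold.

Apply (19) to the indicator of $B(o,s)$. The edge sum is at most

$$C\sum_{i\in Y_s}a_i^2\le C\big(9|Y_s|+m(Y_s)^2\big).$$

Also $\delta|B(o,s)|\le c\rho^{d-1}$. Hence, for a constant $c_1$,

$$\eta\,m(\rho)\le c_1\big(\rho^{d-1}+m(2\rho)^2/\rho^2\big). \tag{22}$$

Let $\rho_1$ be the power of two in $(1/\delta,2/\delta]$. By (20), $m(\rho_1)\le c_2\rho_1^{d-1}/\eta$ for a constant $c_2$. Put $K=\max\{1,2c_1,c_2\}/\eta$, and let $\rho_0$ be the least power of two with $\rho_0^{3-d}\ge16K^2$.

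Suppose that $\rho$ is a power of two, $\rho_0\le\rho<\rho_1$, and $m(2\rho)\le K(2\rho)^{d-1}$. Then

$$m(2\rho)^2/\rho^2\le16K^2\rho^{d-3}\rho^{d-1}\le\rho^{d-1},$$

and (22) gives $m(\rho)\le K\rho^{d-1}$. By downward induction, this bound holds at $\rho=\min\{\rho_0,\rho_1\}$. Therefore

$$h_o\le K\rho_0^{d-1}\le c\,\eta^{-1-2(d-1)/(3-d)},$$

which yields (21). □

For $d=3$, this induction does not close. We replace the balls by weights that follow the chains on which the error is large.

**Lemma 9.** *Let $d=3$. There is $\eta_0\in(0,1)$, depending only on $C$, such that, for $0<\eta\le\eta_0$ and every $\delta\in(0,1]$,*

$$\|\bar x\|_\infty\le\exp(c\,\eta^{-16}). \tag{23}$$

*Proof.* Put

$$t=8\ln(1/\eta),\qquad K=t^2/\eta,\qquad \Theta=e^t=\eta^{-8},\qquad J=\lceil\Theta^2\rceil,$$

$$\rho_0=2^{J+2},\qquad P=\lceil256CKt/\eta\rceil+4 .$$

Since $KP^3\le ct^{11}\eta^{-7}$, we can take $\eta_0$ so small that $KP^3\le\Theta$ and $\Theta\ge3$. We prove, for all integers $s\ge\rho_0$, that

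$$m(B(i,s))\le Ks^2\max\{1,\delta s\},\qquad\forall i. \tag{24}$$

This gives $h_i\le K\rho_0^3$ and hence (23).

For $s\ge1/\delta$, inequality (24) follows from (20) if $\eta_0$ is small enough. Let $\rho$ be an integer with $\rho_0\le\rho<1/\delta$, and suppose that (24) holds for all integers $s>\rho$. Fix $o$ and put $B^*=B(o,P\rho)$. Then

$$m(B(i,2\rho))\le8K\rho^2\quad\forall i,\qquad m(B^*)\le KP^3\rho^2\le\Theta\rho^2 . \tag{25}$$

*(a) Choice of two radii.* Summing a geometric series for each vertex gives

$$\sum_{j=1}^J2^{-j}\sum_{i\in B^*,\ h_i\le\Theta2^j}h_i^2\le2\Theta\,m(B^*)\le2\Theta^2\rho^2 .$$

So some $r\in\{2,4,\dots,2^J\}$ satisfies

$$\frac1r\sum_{i\in B^*,\ h_i\le\Theta r}h_i^2\le2\rho^2. \tag{26}$$

Note that $r\le\rho/4$. By averaging over the integers $\rho'\in[\rho,2\rho)$, we can choose one for which the shell

$$Z=\{i\mid\rho'\le\operatorname{dist}(o,i)\le\rho'+3r\}$$

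satisfies

$$|Z|\le(3r+1)|B(o,3\rho)|/\rho\le cr\rho^2 . \tag{27}$$

*(b) The weights.* For an edge $e=ij$, let $a_e=\max\{a_i,a_j\}$. Call $e$ *strong* if $a_e>\Theta r$. Give the edges the lengths

$$\ell_e=\begin{cases}\eta/(4Ca_e),&e\text{ strong},\\ t/r,&\text{otherwise}.\end{cases}$$

Let $D_i$ be the distance from $B(o,\rho')$ to $i$ with respect to these lengths, and put

$$w_i=(e^{-D_i}-e^{-t})_+,\qquad S=\{i\mid D_i<t\}.$$

The weights vanish outside $S$. They equal $1-e^{-t}\ge1/2$ on $B(o,\rho')$. On every edge,

$$|w_i-w_j|\le\ell_e\max\{e^{-D_i},e^{-D_j}\}\le\ell_e . \tag{28}$$

*(c) The support of the weights.* Let $i\in S$, and take a shortest path from $B(o,\rho')$ to $i$. It repeats no vertex and has length less than $t$. So fewer than $r$ of its edges fail to be strong.

Any $\rho$ consecutive edges of this path lie in a ball of radius $2\rho$ and include at least $\rho/2$ strong edges. Each vertex lies on at most two edges of the path. By (25), the sum of $a_e$ over these strong edges is therefore at most $16K\rho^2$. The Cauchy–Schwarz inequality shows that their total length is at least

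$$\frac\eta{4C}\cdot\frac{(\rho/2)^2}{16K\rho^2}=\frac\eta{256CK}.$$

Consequently, the path has at most $(256CKt/\eta+1)\rho$ edges. Hence $\operatorname{dist}(o,i)\le(P-1)\rho$ and

$$B(i,3r)\subset B^*,\qquad\forall i\in S. \tag{29}$$

Let $U=S\setminus B(o,\rho'+3r)$. For $i\in U$, the path has more than $3r$ edges, and at least $2r$ of the last $3r$ are strong. Thus $B(i,3r)$ contains at least $r$ vertices $j$ with $h_j>\Theta r$, and

$$m(B(i,3r))\ge\Theta r^2 .$$

Take a maximal subset of $U$ whose points are at mutual distances greater than $6r$. The balls of radius $3r$ around these points are disjoint and lie in $B^*$. By (25), there are at most $\rho^2/r^2$ such points. The balls of radius $6r$ around them cover $U$. With (6) and (27), we obtain

$$|Z\cup U|\le cr\rho^2 . \tag{30}$$

*(d) The terms in (19).* Since $S\subset B(o,2\rho)\cup Z\cup U$ and $\delta\rho<1$, we have

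$$\delta\sum_iw_i\le\delta|S|\le c\rho^2 .$$

An edge with $w_i\ne w_j$ has an end in $S$, and it does not have both ends in $B(o,\rho')$. It therefore has an end in $Z\cup U$. By (29), both of its ends lie in $B^*$. We use $a_ia_j\le a_e^2$ and divide these edges into three groups.

- The edges with $a_e\le3$ contribute at most $9(t/r)C|Z\cup U|\le ct\rho^2$, by (28) and (30).
- The edges with $3<a_e\le\Theta r$ contribute at most $2Ct\rho^2$, by (28) and (26).
- For a strong edge, let $i$ be an end with $a_i=a_e$. Since $\ell_e\le1/2$, inequality (28) gives $|w_i-w_j|\le2\ell_ee^{-D_i}\le2\ell_e(w_i+e^{-t})$. This edge contributes at most $\frac\eta{2C}h_i(w_i+e^{-t})$.

By (25), the strong edges together contribute at most

$$\frac\eta2\sum_iw_ih_i+e^{-t}m(B^*)\le\frac\eta2\sum_iw_ih_i+\rho^2 .$$

Substituting these estimates into (19) gives $\frac\eta2\sum_iw_ih_i\le ct\rho^2$. Hence

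$$m(B(o,\rho))\le c\,t\rho^2/\eta .$$

The constant here depends only on $C$. If $\eta_0$ is so small that $t\ge c$, the right side is at most $K\rho^2$. This proves (24) for $s=\rho$ and completes the induction. □

**Theorem 10.** *Let Assumptions 2–4 hold and let $0<\varepsilon\le1/2$. The parameters $\eta$ and $\delta$ can be chosen, in terms of $\varepsilon,C,d$ only, so that Algorithm 1 stops at a point $x\in\Omega$ with $\operatorname{res}(x)\le\varepsilon$ after at most the following number of evaluations of $F$:*

*(i) $c\,\varepsilon^{-4/(3-d)}\ln(1/\varepsilon)$, if $1\le d<3$;*

*(ii) $\exp(c\,\varepsilon^{-16})$, if $d=3$;*

*(iii) $c\,\varepsilon^{-2/(2-d)}\ln(1/\varepsilon)$, if $1\le d<2$ and the choice $\eta=0$ is prescribed.*

*None of these bounds depends on $n$.*

*Proof.* For (i), take $\eta=\varepsilon/3$. For (ii), take $\eta=\min\{\varepsilon/3,\eta_0\}$. Let $M\ge1$ be the bound (21) or (23), respectively, and put $\delta=\eta/M$. This choice is permitted because $M$ does not depend on $\delta$.

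Lemma 6 gives $\operatorname{res}(x^k)\le3\eta\le\varepsilon$ once $k\ge c_0\delta^{-1}\ln(2/\delta)$. In case (i), $1/\delta\le c\,\varepsilon^{-4/(3-d)}$. In case (ii), $1/\delta\le\exp(c\,\varepsilon^{-16})$.

For (iii), inequality (20) with $s=1/\delta$ gives $\|\bar x\|_\infty\le c\delta^{-d/2}$. Apply Lemma 6 with $\delta$ equal to a small constant times $\varepsilon^{2/(2-d)}$. □

## 4. Worst-Case Test Problems

In this section, we construct three affine problems and estimate the residuals of all methods in classes (8) and (9) on them. The starting point is always $0$.

Fix an integer $k\ge1$. For integers $s$, define

$$\nu(s)=2^{\lfloor(d-1)\log_2s\rfloor}\quad(s\ge1),\qquad\nu(s)=1\quad(s\le0).$$

The ratios $\nu(s+1)/\nu(s)$ are integers, and $s^{d-1}/2\le\nu(s)\le s^{d-1}$ for $s\ge1$.

**Problem 11.** Let $\Omega=R^n$ and $\mu_s=\nu(\min\{s,k\})$. Form a tree with levels $s=-k,\dots,2k$. Level $s$ has $\mu_k/\mu_s$ vertices, and each vertex on a level $s>-k$ has $\mu_s/\mu_{s-1}$ children on level $s-1$. Take two disjoint copies of this tree, labeled $\sigma=1$ and $\sigma=-1$. For a vertex $i$ on level $s$ of copy $\sigma$, put

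$$F_i(x)=x_i-\Big(\frac{\mu_{s-1}}{\mu_s}\Big)^{1/2}\sum_{j\text{ child of }i}x_j+b_i,\qquad b_i=\begin{cases}-\sigma,&s=-k,\\ \sigma,&s=1,\\0,&\text{otherwise}.\end{cases} \tag{31}$$

The solution equals $\sigma$ on the levels $s\le0$ and equals $0$ on the other levels. Here $n\le8k^d$.

**Problem 12.** Let $\Omega=R^n$, and let $\Lambda$ be the set of the numbers $1,2,4,\dots$ not exceeding $k+1$. For each $\lambda\in\Lambda$, form a separate tree with root $o_\lambda$ and levels $s=0,\dots,k+1$. Level $s$ has $\nu(s)$ vertices, and each vertex on a level $s\le k$ has $\nu(s+1)/\nu(s)$ children on level $s+1$. Let $v_\lambda$ be the only child of $o_\lambda$. Define the matrix $T$ by

$$(Tx)_{o_\lambda}=\Big(1-\frac1\lambda\Big)x_{o_\lambda}+\frac{x_{v_\lambda}}{\sqrt\lambda},\qquad (Tx)_i=\Big(\frac{\nu(s)}{\nu(s+1)}\Big)^{1/2}\sum_{j\text{ child of }i}x_j$$

for $i$ on a level $s\ge1$. Put

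$$g_\lambda(j)=\min\{\lambda,(j-\lambda+1)_+\},\qquad\theta_\lambda=\tfrac13\lambda^{d/2-1}.$$

Let $x^*$ vanish at the roots, and on level $s\ge1$ of tree $\lambda$ let it take the value

$$\xi_{\lambda,s}=\theta_\lambda\Big(\frac\lambda{\nu(s)}\Big)^{1/2}\Big[g_\lambda(s)-\Big(1-\frac1\lambda\Big)g_\lambda(s-1)\Big]. \tag{32}$$

The mapping is $F(x)=(I-T)(x-x^*)$. Here $n\le ck^d\ln(k+1)$.

**Problem 13.** Let $n=2k+4$ and $\Omega=R_+^n$. The unknowns are $p_0,\dots,p_{k+1}$ and $q_0,\dots,q_{k+1}$. The corresponding components of $F$ are

$$\begin{aligned}&p_0-1,&&p_i-p_{i-1}\quad(1\le i\le k),&&p_{k+1}-p_k+1,\\&q_0,&&q_i-q_{i-1}\quad(1\le i\le k),&&q_{k+1}+q_k .\end{aligned}$$

The point $p=(1,\dots,1,0)$, $q=0$ solves (1).

**Lemma 14.** *Problems 11 and 12 satisfy Assumptions 2–4 with $C=2\cdot3^d$. Problem 13 satisfies them with $d=1$ and $C=3$.*

*Proof.* In each problem, the linear part has the form $I-T$, where the rows of $T$ have disjoint supports and Euclidean norms at most one. For the roots in Problem 12, this uses $(1-1/\lambda)^2+1/\lambda\le1$. Thus $\|T\|_2\le1$, and $F$ is monotone. The entries of $I-T$ have modulus at most one, so (5) holds with $L=1$.

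The graph of Problem 13 consists of two paths. In either of the other problems, consider a ball of integer radius $r\ge1$ centered on level $s$. It meets at most $3r$ levels, and it lies in the subtree of one vertex at most $r$ levels from its center.

If $s\le2r$, each level contributes at most $\nu(3r)\le(3r)^{d-1}$ vertices. If $s>2r$, then $(s+r)/(s-r)\le3$, and each level contributes at most $2\cdot3^{d-1}$ vertices. This proves (6).

Assumption 4 needs checking only for Problem 12. The bracket in (32) lies in $[0,2]$ and vanishes for $s<\lambda$. For $s\ge\lambda$, we have $\nu(s)\ge\lambda^{d-1}/2$. Hence $|\xi_{\lambda,s}|\le2\sqrt2/3<1$. □

The first lower bound uses the fact that vertices with equal histories receive equal values. This kind of argument is standard in distributed computing [20].

**Theorem 15.** *On Problem 11, every componentwise method satisfies*

$$\min_{0\le j\le k}\|F(y^j)\|_\infty\ge\Big(3\sum_{s=1}^ks^{(1-d)/2}\Big)^{-1}. \tag{33}$$

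*The right side is at least $ck^{-(3-d)/2}$ for $d<3$, at least $c/\ln(k+1)$ for $d=3$, and at least $c$ for $d>3$.*

*Proof.* Compare corresponding vertices of the two copies. The constants $b_i$ differ only on levels $-k$ and $1$, and the components of $F$ on level $s$ involve only levels $s$ and $s-1$. By (9) and induction on $j$, the two copies of $y^j$ can differ only on the levels

$$-k\le s\le-k+j-1\qquad\text{and}\qquad1\le s\le j .$$

For $j\le k$, they therefore agree on levels $0$ and $2k$.

Fix such a point $y=y^j$, and denote corresponding vertices by $i^+$ and $i^-$. Put

$$W_s=\frac{\sqrt{\mu_s}}{\mu_k}\sum_{i\text{ on level }s}(y_{i^+}-y_{i^-}).$$

Then $W_0=W_{2k}=0$. For $1\le s\le2k$, formula (31) gives

$$\frac{\sqrt{\mu_s}}{\mu_k}\sum_{i\text{ on level }s}\big(F_{i^+}(y)-F_{i^-}(y)\big)=W_s-W_{s-1}+\begin{cases}2,&s=1,\\0,&s>1.\end{cases}$$

The left side is at most $2\|F(y)\|_\infty/\sqrt{\mu_s}$. Summing over $s$ yields

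$$1\le\|F(y)\|_\infty\sum_{s=1}^{2k}\mu_s^{-1/2}\le2\sqrt2\,\|F(y)\|_\infty\sum_{s=1}^ks^{(1-d)/2}.$$

This proves (33). The remaining assertions follow by estimating the sum. □

For span methods, we use the classical description of the iterates by polynomials, as in [9].

**Theorem 16.** *On Problem 12, every span method satisfies*

$$\min_{0\le j\le k}\|F(y^j)\|_\infty\ge\Big(3\sum_{\lambda\in\Lambda}\lambda^{1-d/2}\Big)^{-1}. \tag{34}$$

*The right side is at least $ck^{-(2-d)/2}$ for $d<2$, at least $c/\ln(k+1)$ for $d=2$, and at least $c$ for $d>2$.*

*Proof.* Let $y$ be one of $y^0,\dots,y^k$. By (8), $y-x^*=-\pi(I-T)x^*$ for a polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. Write

$$(1-\tau)\pi(1-\tau)=\sum_{s=0}^{k+1}\alpha_s\tau^s .$$

Differentiation at $\tau=1$ gives $\sum_ss\alpha_s=-1$. Moreover, $F(y)=-\sum_s\alpha_sT^sx^*$.

For $1\le s\le k+1$, the definition of $T$ gives $(T^{s-1}x^*)_{v_\lambda}=\sqrt{\nu(s)}\,\xi_{\lambda,s}$. By (32) and induction on $s$,

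$$(T^sx^*)_{o_\lambda}=\theta_\lambda g_\lambda(s),\qquad0\le s\le k+1 .$$

The function $g_\lambda$ has slope one on $[\lambda-1,2\lambda-1]$ and is constant on either side of that interval. These intervals are consecutive and cover $[0,k+1]$. Hence $\sum_{\lambda\in\Lambda}g_\lambda(s)=s$ for $0\le s\le k+1$, and

$$\sum_{\lambda\in\Lambda}\frac{F_{o_\lambda}(y)}{\theta_\lambda}=-\sum_ss\alpha_s=1 .$$

This proves (34). The remaining assertions follow by summing a geometric series. □

Since $k$ is arbitrary, Theorems 15 and 16 give all the lower bounds in Table 1.

They also give a dependence on $n$. Let $d>2$ and $\beta<1/2$, and construct Problem 12 with a growth dimension $d'\in(2,d]$ such that $1/d'>\beta$. For a fixed tolerance depending on $d'$, every span method then needs at least $n^\beta$ evaluations on problems of arbitrarily large size. So the exponent $1/2$ in the Euclidean estimate $O(\sqrt n/\varepsilon)$ cannot be lowered for span methods when $d>2$.

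The last result shows why the normal cone is needed in (4).

**Theorem 17.** *On Problem 13, every feasible point $y^j$ with $j\le k=n/2-2$ produced by a componentwise method satisfies $\|F(y^j)\|_\infty\ge1/2$.*

*Proof.* As in the proof of Theorem 15, the two chains of $y^j$ can differ only at the indices $0,\dots,j-1$ and $k+1$. Thus $p_k=q_k$. The last components of $F$ on the two chains then have the sum $p_{k+1}+q_{k+1}+1\ge1$. □

## 5. Conclusions

For Lipschitz monotone problems on graphs of growth dimension $d$, with the initial error bounded in the maximum norm, componentwise methods can guarantee a small residual (4) in a size-independent number of evaluations exactly when $d\le3$. Span methods on unconstrained problems can do so for $d<2$ and cannot for $d>2$.

The nearly constant iteration counts reported for conjugate gradient projection methods therefore do not extend to all sparse monotone equations. Up to dimension three, a bounded componentwise penalty in an extragradient iteration does provide a guarantee.

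Several questions remain open. For componentwise methods with $d<3$, the exponents in our upper and lower bounds differ by a factor of two. For $d=3$, both bounds are exponential in a power of $1/\varepsilon$, but the powers differ, and the upper bound is only of theoretical interest. We do not know whether span methods have any size-independent bound at $d=2$, or how far the threshold moves for nonlinear problems if information may also be exchanged directly along the edges of the sparsity graph.

## References

[1] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1999.

[2] C. Wang, Y. Wang, and C. Xu, "A projection method for a system of nonlinear monotone equations with convex constraints," *Mathematical Methods of Operations Research*, vol. 66, pp. 33–46, 2007.

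[3] Y. Xiao and H. Zhu, "A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing," *Journal of Mathematical Analysis and Applications*, vol. 405, pp. 310–319, 2013.

[4] S.-Y. Liu, Y.-Y. Huang, and H.-W. Jiao, "Sufficient descent conjugate gradient methods for solving convex constrained nonlinear monotone equations," *Abstract and Applied Analysis*, vol. 2014, Article ID 305643, 2014.

[5] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[6] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," in *Conference on Learning Theory*, 2020.

[7] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," in *International Conference on Machine Learning*, 2021.

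[8] Y. Cai, A. Oikonomou, and W. Zheng, "Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion," in *International Conference on Machine Learning*, 2024.

[9] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[10] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Communications in Mathematical Physics*, vol. 34, pp. 251–270, 1973.

[11] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Mathematics of Computation*, vol. 43, pp. 491–499, 1984.

[12] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM Journal on Optimization*, vol. 32, pp. 1156–1183, 2022.

[13] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," in *ACM Symposium on Theory of Computing*, 2017.

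[14] G. Yu, S. Niu, and J. Ma, "Multivariate spectral gradient projection method for nonlinear monotone equations with convex constraints," *Journal of Industrial and Management Optimization*, vol. 9, pp. 117–129, 2013.

[15] Q. Xia, "Optimal paths related to transport problems," *Communications in Contemporary Mathematics*, vol. 5, pp. 251–279, 2003.

[16] G. Devillanova and S. Solimini, "On the dimension of an irrigable measure," *Rendiconti del Seminario Matematico della Università di Padova*, vol. 117, pp. 1–49, 2007.

[17] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[18] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[19] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem," *Journal of Computational and Applied Mathematics*, vol. 60, pp. 237–252, 1995.

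[20] D. Angluin, "Local and global properties in networks of processors," in *ACM Symposium on Theory of Computing*, 1980.
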